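# Probable Domain Generalization via Cumulant Extrapolation: The Domain Complexity of Bounded, Independent Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Probable domain generalization asks for a predictor whose risk is small on most domains drawn from a meta-distribution. Its main cost is the number of training domains. We determine how far causal structure reduces this number when the predictors, the causal graph and the functional form of the mechanisms are unrestricted. We assume a bounded loss, exact access to each training distribution, and $K$ causal mechanisms whose densities change by at most a constant factor across domains. Suppose that the mechanisms change independently and that the causal variables are latent, seen only through an unknown mixing that loses no information about them. We prove that, at fixed accuracy, $\exp(\Theta(\log^2K))$ domains are necessary and sufficient. The learner identifies neither the variables nor the graph. It extrapolates the cumulants of log-likelihood ratios across domains. If the variables are observed and a causal order is known, the complexity falls to $\Theta(K)$. If the mechanisms may be dependent, or the mixing may lose information, it rises to $\exp(\Theta(K))$. Empirical quantile risk minimization can need exponentially many domains even for observed, independent mechanisms.

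## 1 Introduction

Domain generalization (DG) uses data from several domains, such as hospitals, to learn a predictor for new ones [2]. Eastwood et al. [1] proposed to minimize a quantile of the risk over randomly drawn domains, a problem they called *Quantile Risk Minimization* (QRM). Their algorithm, EQRM, minimizes a smoothed quantile of the training risks. They named the need for many i.i.d. domains as the main limitation of the approach. Their causal analysis concerns a separate question, the recovery of linear causal coefficients as the quantile level tends to one.

This leaves open whether causal structure reduces the number of domains that QRM needs. Suppose that a domain is made of $K$ mechanisms, each changing by a modest amount. Two random domains then typically have exponentially small overlap, so a test point is unlike anything in the training domains. The principle of *independent causal mechanisms* [4–6] suggests a remedy: a new domain is a new combination of familiar changes. For images and similar data, however, the causal variables are latent, and the learner does not know what to recombine. The usual response is to add assumptions that make the variables identifiable [12–14].

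We show that identification can be avoided. At any fixed observation, the log-likelihood under a random domain is a sum of $K$ independent bounded terms. The learner sees only the sum. Its first $O(\log K)$ cumulants nevertheless determine, to high accuracy, the contribution of the exponentially rare domains in which that observation is typical. We also show that no learner can avoid the cost of estimating cumulants of this order.

**Contributions.** All results concern bounded losses, bounded mechanism shifts and exactly known training distributions. Rates are in $K$, with the accuracy and the shift bound fixed.

- *A learner for latent mechanisms.* If mechanisms shift independently and the mixing loses no information, then $\exp(O(\log^2K))$ domains suffice to estimate the risk distributions of all predictors at once (Thm. 4.2).
- *A matching lower bound.* In this setting every learner needs $\exp(\Omega(\log^2K))$ domains in the worst case. This holds even when the causal predictor has the same, nearly zero, risk in every domain (Thm. 4.3).
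- *The value of observing the variables.* With observed variables and independent shifts, the complexity is $\Theta(K)$ given a causal order, and $O(K\log K)$ without one (Thm. 4.4).
- *The role of the assumptions.* Dropping either independence or lossless mixing makes the complexity $\exp(\Theta(K))$ (Thm. 4.5). EQRM can need exponentially many domains even when both hold (Prop. 4.1).

## 2 Background: Probable domain generalization

**Setup.** An observation $V=(X,Y)$ lies in a standard Borel space $\mathcal V$. A domain $e\sim\mathbb Q$ has a distribution $P^e$ on $\mathcal V$, and $\bar P=\mathbb E_eP^e$. Each predictor $f$ in a class $\mathcal F$ has a loss $\ell_f:\mathcal V\to[0,1]$ and a risk $\mathcal R^e(f)=\int\ell_f\,dP^e$. Let $\mathbb T_f$ be the law of $\mathcal R^e(f)$. We call its mean the *mean risk* and write
$$q_\alpha(\mathbb T)=\inf\{t:\mathbb T((-\infty,t])\ge\alpha\}.$$

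A learner receives $P^{e_1},\dots,P^{e_m}$ for i.i.d. domains $e_i\sim\mathbb Q$. This population setting, also used for the causal results of [1], isolates the cost in domains. We adopt the usual measurability conventions for suprema and approximate minimizers.

**Definition 2.1.** Let $0<\gamma<\alpha\le1$ and $\varepsilon>0$. A learner *succeeds* on an instance $\mathbb Q$ if, with probability at least $0.9$, its output $\hat f$ satisfies
$$q_{\alpha-\gamma}(\mathbb T_{\hat f})\le\inf_{f\in\mathcal F}q_\alpha(\mathbb T_f)+\varepsilon.\tag{2.1}$$
The *domain complexity* of a model is the least $m$ such that, for every $\mathcal V$ and $\mathcal F$, some learner succeeds on all instances of the model.

**Upper bounds.** We compare risk distributions in the stop-loss distance
$$d(\mathbb T,\mathbb T')=\sup_{t\in\mathbb R}\Big|\int(x-t)_+\,(\mathbb T-\mathbb T')(dx)\Big|.$$

**Lemma 2.2.** *If $\sup_fd(\widehat{\mathbb T}_f,\mathbb T_f)\le\varepsilon\gamma/12$, then any $\hat f\in\mathcal F$ that minimizes $q_{\alpha-\gamma/2}(\widehat{\mathbb T}_f)$ to within $\varepsilon/3$ satisfies (2.1).*

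**Lower bounds.** These use binary labels, the 0–1 loss and the class of all classifiers. Learners and their outputs may be randomized. We call a family of instances *$(m,\kappa)$-hard* if two conditions hold:

- Every instance has a classifier of mean risk at most $\kappa$.
- Under some prior on the family, every learner using at most $m$ domains has expected mean risk at least $0.49$.

**Lemma 2.3.** *Let $\alpha\in[3/4,1)$ and $\varepsilon,\gamma\le1/10$. If a family is $(m,\kappa)$-hard with $\kappa\le(1-\alpha)/100$, then no learner using at most $m$ domains succeeds on all of it.*

Appendix A proves both lemmas.

## 3 Independent mechanism shifts

**A distribution over mechanisms.** Let $Z=(Z_1,\dots,Z_K)$ be causal variables in standard Borel spaces, listed in a causal order. In domain $e$, the *mechanism* of $Z_j$ is a positive conditional density $\theta_j^e(z_j\mid z_{<j})$, jointly measurable in $(e,z)$. It is taken with respect to a fixed probability kernel $\mu_j(dz_j\mid z_{<j})$. This allows any acyclic graph, as well as deterministic invariant mechanisms. The observation $V$ is drawn from $Z$ through a *mixing* kernel common to all domains.

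We consider three assumptions.

- **(i) Bounded shifts.** $\theta_j^e\le\Gamma\,\theta_j^{e'}$ pointwise, for all $j,e,e'$.
- **(ii) Independent shifts.** The mechanisms $\theta_1^e,\dots,\theta_K^e$ are independent under $e\sim\mathbb Q$.
- **(iii) Lossless mixing.** $Z=\phi(V)$ almost surely, for some measurable $\phi$.

Assumption (i) applies to each mechanism separately, so whole domains may have likelihood ratios as large as $\Gamma^K$. All mechanisms may shift at once, including that of the label. Assumption (iii) covers every measurable injective mixing, and also allows nuisance noise whose conditional law is the same in all domains.

The learner knows $K$ and $\Gamma$. In the *latent* model it knows nothing else about the variables, graph, mechanisms or mixing. In the *observed* model, $V$ is $Z$ up to a permutation of coordinates.

**Theorem 3.1 (Domain complexity).** *Fix $\Gamma\ge2$, $\alpha\in[3/4,1)$ and $\varepsilon,\gamma\in(0,1/10]$. As $K\to\infty$, the domain complexities are as follows, with constants depending only on these four parameters.*

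| Model | Assumptions | Domain complexity |
|---|---|---|
| Observed, known causal order | (i), (ii) | $\Theta(K)$ |
| Observed, unknown causal order | (i), (ii) | $\Omega(K)$ and $O(K\log K)$ |
| **Latent** | **(i), (ii), (iii)** | $\exp(\Theta(\log^2K))$ |
| Latent, arbitrary mixing | (i), (ii) | $\exp(\Theta(K))$ |
| Dependent shifts, observed or latent | (i) | $\exp(\Theta(K))$ |

## 4 Algorithms for independent mechanism shifts

### 4.1 From EQRM to cumulant extrapolation

**Minimizing training risks is not enough.** ERM, GroupDRO [28], VREx [9] and EQRM all minimize an objective $\Psi(\mathcal R^{e_1}(f),\dots,\mathcal R^{e_m}(f))$ for which $\Psi(c,\dots,c)$ is strictly increasing in $c$.

**Proposition 4.1.** *Let $\alpha\ge3/4$ and $\varepsilon,\gamma\le1/10$. There are a class $\mathcal F$ and an observed instance satisfying (i) and (ii), with $\Gamma=2$, for which the following holds. If $m\le\exp(K/200)$, then with probability $1-o(1)$ every minimizer of every such objective violates (2.1).*

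Appendix E proves this. It also explains why the example contradicts the bound of [1, Thm. D.1] as stated, which for a fixed kernel bandwidth does not depend on the richness of $\mathcal F$ in the population setting.

**Likelihoods carry more information.** Under (iii), $P^e$ has density
$$p^e(v)=\prod_{j=1}^K\theta_j^e(z_j\mid z_{<j}),\qquad z=\phi(v),\tag{4.1}$$
with respect to the law $\mu$ of $V$ under the reference kernels. For fixed $v$, the variable $S=\log p^e(v)$ is therefore a sum of $K$ independent bounded terms. The density of $\bar P$ at $v$ is $\mathbb E\exp S$.

Pooling the training domains estimates this expectation by a sample mean, which misses the rare domains that dominate it. We instead estimate $\log\mathbb E\exp(tS)$ near $t=0$ and continue it analytically to $t=1$. Applying this to $r$ observations from a common domain recovers the whole risk distribution.

**Algorithm 1 (Cumulant-extrapolated QRM).** The parameters are integers $r,k$ and a number $b\ge1$.

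1. For $\mathbf v\in\mathcal V^r$, set $S_i(\mathbf v)=\sum_{l=1}^r\log\frac{dP^{e_i}}{dP^{e_1}}(v_l)$.
2. Let $\hat a_l(\mathbf v)$ be the Taylor coefficients at $z=0$ of
$$\log\Big[\frac1m\sum_{i=1}^m\exp\Big(\frac{S_i(\mathbf v)\operatorname{artanh}z}{b}\Big)\Big].$$
3. Let $A(\mathbf v)$ be $\sum_{l=1}^k\hat a_l(\mathbf v)(\tanh b)^l$, clipped to $[-Kb,Kb]$.
4. Let $\widehat{\mathbb T}_f$ be the law of $\frac1r\sum_l\ell_f(v_l)$ under the probability measure proportional to $\exp(A)\,d(P^{e_1})^{\otimes r}$.
5. Return an $(\varepsilon/3)$-minimizer of $q_{\alpha-\gamma/2}(\widehat{\mathbb T}_f)$ over $\mathcal F$.

The sum in step 3 is a linear combination of the first $k$ empirical cumulants of the $S_i(\mathbf v)$.

### 4.2 Theory: Generalization bound

**Theorem 4.2 (Quasi-polynomially many domains suffice).** *Assume (i)–(iii), and let $K,\Gamma\ge2$ and $\zeta\in(0,1)$. There is a constant $C=\exp(O(\zeta^{-2}\log\Gamma))$ such that, for $m\ge\exp(C\log^2K)$ and suitable $r,k,b$ depending only on $K,\Gamma,\zeta$, Algorithm 1 satisfies*
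$$\mathbb E\sup_fd(\widehat{\mathbb T}_f,\mathbb T_f)\le\zeta.$$
*The supremum may range over all measurable losses with values in $[0,1]$.*

The bound involves neither the dimension of $\mathcal V$ nor any measure of complexity of $\mathcal F$ or of the mixing. One estimate serves all quantile levels. The proof is in Appendix B.

### 4.3 Theory: A matching lower bound

**Theorem 4.3 (Quasi-polynomially many domains are needed).** *There is an absolute $c>0$ such that, for all large $K$, some family of instances on a finite space satisfies (i)–(iii) with $\Gamma=2$ and is*
$$\big(\exp(c\log^2K),\ \exp(-K^{1/3})\big)\text{-hard}.$$
*The instances differ only in the mixing bijection. In each, $Y$ has a single binary cause $W$, and the mechanisms of $W$ and $Y$ are invariant. Predicting $W$ has the same risk, at most $\exp(-K^{1/3})$, in every domain.*

So with fewer domains, no method can find the causal predictor or do appreciably better than guessing, even if it knows the entire latent model. The construction, in Appendix C, gives the two labels log-likelihoods whose first $\Theta(\log K)$ cumulants across domains essentially agree, while their exponential moments are very different.

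### 4.4 Theory: Observed variables

When the variables and a causal order are known, each training distribution reveals its mechanisms. Let $\widehat{\mathbb Q}_j$ be the empirical law of $\theta_j^{e_1},\dots,\theta_j^{e_m}$. The *recombined* estimate $\widehat{\mathbb T}_f$ is the law of the risk of $f$ under $\widehat{\mathbb Q}_1\otimes\dots\otimes\widehat{\mathbb Q}_K$. Let
$$I=\mathbb E_e\,\mathrm{KL}(P^e\,\|\,\bar P)\le K\log\Gamma$$
be the mutual information between a domain and one observation from it.

**Theorem 4.4.** *Assume (i) and (ii) in the observed model.*

*(a) Given a causal order, the recombined estimate satisfies*
$$\mathbb E\sup_fd(\widehat{\mathbb T}_f,\mathbb T_f)\le10\,\Gamma\sqrt{I/m}.$$

*(b) Without the order, an estimate from $2m$ domains achieves the bound*
$$50\,\Gamma\sqrt{I/m}+4\sqrt{\log(2K!^2)/(2m)}.$$

*(c) For each $\kappa>0$ there is $c>0$ such that, for large $K$, some family with binary variables, a known graph and $\Gamma=2$ is $(cK,\kappa)$-hard.*

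The mechanisms may range over infinite-dimensional families. The proof is in Appendix D.

### 4.5 Theory: Necessity of the assumptions

**Theorem 4.5.** *There is an absolute $c>0$ such that $(\exp(cK),o(1))$-hard families satisfying (i) with $\Gamma=2$ exist in each of the following cases.*

*(a) The variables are observed and the graph is known, but the shifts are dependent.*

*(b) The shifts are independent, but the mixing discards part of $Z$.*

The proof is in Appendix E.

*Proof of Theorem 3.1.* The lower bounds follow from Lemma 2.3 and Theorems 4.3, 4.4(c) and 4.5. For the upper bounds, Markov's inequality and Lemma 2.2 show that an expected error of $\zeta=\varepsilon\gamma/120$ suffices. Theorems 4.2 and 4.4 then give the first three rows.

For the last two rows, regard $Z$ as a single variable with shift bound $\Gamma^K$, and replace $\ell_f$ by $\mathbb E[\ell_f(V)\mid Z]$. The recombined estimate is then the empirical law of the training risks, which the learner knows. By Theorem 4.4(a), $\exp(O(K))$ domains suffice. ∎

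## 5 Related work

**Domain complexity.** Dwork, Hu and Shao [3] characterize, up to logarithms, the number of domains needed when some hypothesis is good on every domain. Their domain shattering dimension depends on the hypothesis class and the set of possible domains. It does not depend on the meta-distribution, so it cannot reflect independence of shifts. Bounds on the number of environments for invariance-based methods [1, 7–11] rely on linear or Gaussian structure, and on an invariant relation between the label and some features. Theorem 4.2 needs neither.

**Independent mechanisms and latent variables.** Assumption (ii) formalizes the principle in [4]. It has been used to identify graphs among observed variables [5, 6]. Causal representation learning identifies latent variables under assumptions on the interventions, the distributional family or the variability of the domains [12–14]. To our knowledge, the number of domains needed to predict under (i)–(iii) alone was not previously known to be subexponential, or to be superpolynomial.

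**Product distributions.** The product of empirical marginals is an established estimator [15, 16], and it can be exponentially better than ERM [17]. Holzman, Moran and Shlimovich [18] characterize uniform estimation on product spaces. A related recombination has been used for causal transfer [19]. These works are the closest precedents for Theorem 4.4 and Proposition 4.1. Their estimators need access to the independent coordinates, which the latent model withholds.

**Techniques.** Extrapolating a log-partition function through a zero-free region is Barvinok's method [20], and cumulant expansions of free energies go back at least to Zwanzig [21]. We apply the method to sampled cumulants, separately at each tuple of observations. Moment matching for sums of Bernoulli variables is developed in [22], and nearly indistinguishable pairs with trigonometric parameters appear in [23]. Lemma D.1 is related to bounds on max-sliced Wasserstein distances [25]. Theorem 4.4(b) uses minimum-distance selection in the manner of Yatracos [24].

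## 6 Discussion

**What a causal representation is worth.** Under bounded shifts, Theorem 3.1 separates two benefits of causal structure. The existence of independent mechanisms behind a lossless mixing reduces the domain complexity from exponential to quasi-polynomial. Knowing the variables reduces it further, to nearly linear.

**Limitations.** The results count domains only. We do not bound the samples needed within a domain or the running time, and Algorithm 1 needs accurate likelihood ratios even at atypical points. The constant $C$ in Theorem 4.2 grows very quickly as $\zeta\to0$, and we claim sharpness only in $K$, up to the constant in the exponent. Theorem 4.3 uses very large finite alphabets and an unstructured mixing, so it does not exclude polynomial bounds for parametric models. Assumption (i) excludes hard interventions and Gaussian mean shifts. A logarithmic gap remains for observed variables in an unknown order.

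## 7 Conclusion

We have determined how many domains probable domain generalization needs under bounded mechanism shifts, at fixed accuracy and in the population setting. For independent latent mechanisms behind a lossless mixing, the answer is $\exp(\Theta(\log^2K))$. It is attained for every predictor class by a learner that never identifies a causal variable.

# Appendices

## A Reductions

*Proof of Lemma 2.2.* Put $u=\varepsilon/3$. The function $((x-t)_+-(x-t-u)_+)/u$ lies between $1\{x>t+u\}$ and $1\{x>t\}$. Hence $d(\mathbb T,\mathbb T')\le\varepsilon\gamma/12$ implies
$$\mathbb T(x>t+u)\le\mathbb T'(x>t)+\gamma/2,$$
and so $q_{\beta-\gamma/2}(\mathbb T)\le q_\beta(\mathbb T')+u$. For every $f\in\mathcal F$ we obtain
$$q_{\alpha-\gamma}(\mathbb T_{\hat f})\le q_{\alpha-\gamma/2}(\widehat{\mathbb T}_{\hat f})+u\le q_{\alpha-\gamma/2}(\widehat{\mathbb T}_f)+2u\le q_\alpha(\mathbb T_f)+3u.\qquad∎$$

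*Proof of Lemma 2.3.* Markov's inequality gives $\inf_fq_\alpha(\mathbb T_f)\le0.01$. A predictor satisfying (2.1) therefore has risk at most $0.11$ on a fraction at least $0.65$ of domains. Its mean risk is at most $0.65\cdot0.11+0.35<0.43$. A learner succeeding on every instance would have expected mean risk at most $0.9\cdot0.43+0.1<0.49$. ∎

## B Generalization bound for latent mechanisms

### B.1 Extrapolating an exponential moment

**Lemma B.1.** *Let $b\ge1$, $K\ge2$ and $\delta\in(0,1/2)$. There is $C_b=\exp(O(b))$ such that, for $m\ge\exp(C_b\log K\log(K/\delta))$, some function $A:\mathbb R^m\to\mathbb R$ has the following properties. Adding a constant to all its arguments adds that constant to $A$. Moreover, let $S$ be any sum of $K$ independent variables, each confined to an interval of length $b$, and let $S_1,\dots,S_m$ be i.i.d. copies. Then*
$$\mathbb E\big|\exp A(S_1,\dots,S_m)-\mathbb E\exp S\big|\le\delta\,\mathbb E\exp S.$$

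*Proof.* The function $\psi(z)=b^{-1}\operatorname{artanh}z$ maps the unit disc onto the strip $|\operatorname{Im}t|<\pi/(4b)$. Put $\rho=\tanh b$ and $\rho'=(1+\rho)/2$. Then $\psi(\rho)=1$ and $\rho/\rho'=1-\exp(-2b)$.

Let $s=S_1$ and $\widehat M(t)=\frac1m\sum_i\exp(t(S_i-s))$. Let $\hat a_l$ be the Taylor coefficients of $\log\widehat M\circ\psi$ at zero. For an integer $k$ chosen below, define
$$A=s+\operatorname{clip}_{[-Kb,Kb]}\Big(\sum_{l=1}^k\hat a_l\rho^l\Big).$$
This has the translation property. Steps 1 and 2 hold simultaneously for all $s$ in the sum of the $K$ intervals, so the random choice of $s$ is harmless.

*Step 1: truncation.* Write $S=\sum_jh_j$ and $s=\sum_js_j$ with $|h_j-s_j|\le b$. For $t$ in the strip, $\exp(t(h_j-s_j))$ has argument in $[-\pi/4,\pi/4]$. Its expectation lies in the same sector, with modulus between $\exp(-b|t|)/\sqrt2$ and $\exp(b|t|)$. Using principal logarithms,
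$$\Lambda(t)=\sum_j\operatorname{Log}\mathbb E\exp(t(h_j-s_j))$$
is therefore an analytic logarithm of $M(t)=\mathbb E\exp(t(S-s))$ on the strip, and $|\Lambda(t)|\le K(b|t|+2)$.

Thus $|\Lambda\circ\psi|\le c_1K$ on $|z|\le\rho'$, where $c_1=2+\operatorname{artanh}\rho'=O(b)$. By Cauchy's estimate, the Taylor coefficients $a_l$ of $\Lambda\circ\psi$ satisfy $|a_l|\le c_1K(\rho')^{-l}$. Hence
$$\Big|\Lambda(1)-\sum_{l=1}^ka_l\rho^l\Big|\le c_1K\exp(2b)\,(1-\exp(-2b))^{k}\le\delta/8$$
for $k=\lceil c_2\log(K/\delta)\rceil$, with a suitable $c_2=\exp(O(b))$.

*Step 2: sampling.* Put $\eta=\delta(8K)^{-k}/16$. By the Dvoretzky–Kiefer–Wolfowitz inequality [26], the empirical and true distribution functions of $S$ are uniformly within $\eta$, except with probability $2\exp(-2m\eta^2)$. Assume this event.

If $|z|\le1/(8K)$, then $t=\psi(z)$ satisfies $|t|\le1/(4Kb)$. Both $M(t)$ and $\widehat M(t)$ then lie within $\exp(1/4)-1<1/2$ of $1$. Integration by parts gives
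$$|\widehat M(t)-M(t)|\le\eta\,Kb\,|t|\exp(1/4)\le\eta/2.$$
The logarithm is $2$-Lipschitz on the disc of radius $1/2$ about $1$, so $|\log\widehat M(t)-\Lambda(t)|\le\eta$. Cauchy's estimate gives $|\hat a_l-a_l|\le\eta(8K)^l$. Therefore
$$\sum_{l=1}^k|\hat a_l-a_l|\rho^l\le2\eta(8K)^k=\delta/8.$$

*Step 3: expectation.* We have $\log\mathbb E\exp S=s+\Lambda(1)$ and $|\Lambda(1)|\le Kb$, so clipping cannot increase the error. On the event of Step 2, $|A-\log\mathbb E\exp S|\le\delta/4$. Off that event the error is at most $2Kb$. The expected relative error of $\exp A$ is thus at most
$$\delta/2+2\exp(2Kb-2m\eta^2).$$
This is at most $\delta$ once $m\ge\eta^{-2}(Kb+\log(4/\delta))$, which follows from the stated bound on $m$. ∎

### B.2 Proof of Theorem 4.2

Take $r=\lceil\zeta^{-2}\rceil$, $b=\max(1,r\log\Gamma)$ and $\delta=\zeta/2$, with $k$ as in Lemma B.1. The lemma's requirement on $m$ holds for $m\ge\exp(C\log^2K)$, with $C$ as stated.

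Fix $\mathbf v\in\mathcal V^r$. By (4.1),
$$S^e(\mathbf v):=\sum_{l=1}^r\log p^e(v_l)=\sum_{j=1}^K\Big(\sum_{l=1}^r\log\theta_j^e(\phi(v_l))\Big),$$
where $\theta_j^e(z)$ abbreviates $\theta^e_j(z_j\mid z_{<j})$. The $K$ terms are independent by (ii). Each is confined to an interval of length $b$ by (i).

The function $\bar p(\mathbf v)=\mathbb E_e\exp S^e(\mathbf v)$ is the density of $\bar P_r=\mathbb E_e(P^e)^{\otimes r}$. Put $\hat p(\mathbf v)=\exp A(S^{e_1}(\mathbf v),\dots,S^{e_m}(\mathbf v))$. Lemma B.1 and Fubini's theorem give
$$\mathbb E\int|\hat p-\bar p|\,d\mu^{\otimes r}\le\delta.$$
By the translation property, $\hat p\,d\mu^{\otimes r}$ is exactly the unnormalized measure in step 4 of Algorithm 1. In particular, the learner needs neither $\mu$ nor $\phi$. Clipping makes its total mass finite and positive. Normalization at most doubles the $L^1$ error, so the normalized measure $\widehat P_r$ satisfies $\mathbb E\,\mathrm{TV}(\widehat P_r,\bar P_r)\le\delta$.

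Finally, draw $e\sim\mathbb Q$ and then $\mathbf v\sim(P^e)^{\otimes r}$. For every loss with values in $[0,1]$,
$$\mathbb E\Big|\frac1r\sum_l\ell_f(v_l)-\mathcal R^e(f)\Big|\le\frac1{2\sqrt r}\le\frac\zeta2.$$
Each function $(x-t)_+$ is $1$-Lipschitz and has oscillation at most $1$ on $[0,1]$. Hence
$$\sup_fd(\widehat{\mathbb T}_f,\mathbb T_f)\le\mathrm{TV}(\widehat P_r,\bar P_r)+\zeta/2.$$
Taking expectations finishes the proof. ∎

## C Lower bound for latent mechanisms

### C.1 Two nearly indistinguishable sums

For $\pi^0,\pi^1\in(0,1)^n$ and $b\in\{0,1\}$, let $\nu_b$ be the law of a sum of independent Bernoulli variables with means $\pi_1^b,\dots,\pi_n^b$. Its generating function is $G_b(z)=\prod_j(1+\pi_j^b(z-1))$.

**Lemma C.1.** *For some absolute $c'>0$ and all large $K$, there are $n\le K-2$ and rational $\pi^0,\pi^1\in(0,1)^n$ with*
$$\tau:=\mathrm{TV}(\nu_0,\nu_1)<\exp(-c'\log^2K),\qquad G_1(2)/G_0(2)<\exp(-K^{1/3}).$$

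*Proof.* Put $k=\lfloor\frac18\log_2K\rfloor$, $J=\lfloor(K-2)/k\rfloor$ and $n=kJ$. Let $T_k$ be the Chebyshev polynomial of degree $k$. Each of the monic polynomials $2^{1-k}(T_k\pm1)$ has $k$ roots in $[-1,1]$, counted with multiplicity. Call these lists $x^0$ and $x^1$. Their elementary symmetric polynomials agree in degrees below $k$, and their products differ by $2^{2-k}$. Label them so that $x^0$ has the larger product.

Let $\pi^b$ consist of $J$ copies of the list $(\frac12+\frac14x_l^b)_{l\le k}$. Then $G_b=g_b^J$, where
$$g_b(z)=\prod_{l=1}^k\Big(\frac{1+z}2+x_l^b\,\frac{z-1}4\Big),\qquad g_0(z)-g_1(z)=4\Big(\frac{z-1}8\Big)^k.$$
Since $0<g_1(2)\le2^k$, we have $g_0(2)/g_1(2)\ge1+16^{-k}\ge1+K^{-1/2}$. As $J$ is of order $K/\log K$, the second claim follows.

Now let $|z|=1$ and $\sigma=|z-1|$. For $p\in[\frac14,\frac34]$,
$$|1+p(z-1)|^2=1-p(1-p)\sigma^2\le\exp(-3\sigma^2/16).$$
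Using $|g_0^J-g_1^J|\le J|g_0-g_1|\max(|g_0|,|g_1|)^{J-1}$ and maximizing over $\sigma$ gives
$$|G_0(z)-G_1(z)|\le4J\Big[\frac\sigma8\exp\Big(-\frac{3(J-1)\sigma^2}{32}\Big)\Big]^k\le4J^{1-k/2}.$$
Every coefficient of $G_0-G_1$ obeys the same bound. Thus $\tau\le2KJ^{1-k/2}$, which gives the first claim. Both strict inequalities survive a small perturbation to rational parameters. ∎

### C.2 Proof of Theorem 4.3

**The latent model.** Let $D$ be a common denominator of the $\pi_j^b$, and let $N$ be a large integer. The causal variables are $W,Y,U_1,\dots,U_n$, padded with constants to a total of $K$.

The bit $W$ is uniform. The label $Y$ equals $W$, flipped with probability
$$\kappa=\frac{G_1(2)}{G_0(2)+G_1(2)}<\exp(-K^{1/3}).$$
So $\Pr(W=w,Y=y)$ is proportional to $G_{w\oplus y}(2)$, and predicting $W$ has risk $\kappa$ in every domain.

Each $U_j$ is an array with entries $U_j(a,y)\in\{1,\dots,D\}$, indexed by $a\in\{1,\dots,N\}$ and $y\in\{0,1\}$. A domain is a uniformly random vector $e=(a_1,\dots,a_n)\in\{1,\dots,N\}^n$. With respect to the uniform law on arrays, set
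$$\theta_j^e(u_j\mid w,y)=\frac{1+1\{u_j(a_j,y)\le D\pi_j^{w\oplus y}\}}{1+\pi_j^{w\oplus y}}.$$
This is a probability density that tilts a single entry of the array. Assumptions (i) and (ii) hold with $\Gamma=2$.

The denominators multiply to $G_{w\oplus y}(2)$, which cancels against the law of $(W,Y)$. The joint mass function in domain $e$ is therefore
$$\text{const}\cdot2^{S_y^e(w,u)},\qquad S_y^e(w,u)=\sum_{j=1}^n1\{u_j(a_j,y)\le D\pi_j^{w\oplus y}\},\tag{C.1}$$
with a constant that does not depend on $e,w,u,y$.

**The mixing.** Let $\Omega$ be the finite set of values $\omega=(w,u)$. We observe $Y$ and $X=g(W,U)$, where $g:\Omega\to\{1,\dots,|\Omega|\}$ is a bijection. Assumption (iii) holds. The prior makes $g$ uniformly random.

**What the learner sees.** Fix training domains $e_1,\dots,e_m$ and a test domain $e_0$. Define
$$\Sigma(\omega)=\big(S_0^{e_i}(\omega),S_1^{e_i}(\omega)\big)_{1\le i\le m}.$$
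By (C.1), the training distributions are determined by the map $\Sigma\circ g^{-1}$. Given this map, $g$ is uniform among the bijections sending each level set of $\Sigma$ to the corresponding level set of $\Sigma\circ g^{-1}$. So the conditional law of $g(\omega)$ depends on $\omega$ only through $\Sigma(\omega)$.

Averaging over $g$ and the learner's randomness, the probability of predicting $1$ at $g(\omega)$ is thus a function of $\Sigma(\omega)$. The learner's expected risk in $e_0$ is the error of a randomized rule that predicts $Y$ from $\Sigma(W,U)$.

**This statistic is almost independent of the label.** With probability at least $1-n(m+1)^2/N$, the indices $a_j$ of $e_0,\dots,e_m$ are distinct for every $j$. In that case $\Sigma$ reads distinct array entries, none of which is tilted in $e_0$. Given $(W,Y)=(w,y)$, its law in domain $e_0$ is then $(\nu_w\otimes\nu_{1-w})^{\otimes m}$.

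The two laws for $w=0,1$ are within total variation $2m\tau$. The laws of $\Sigma$ given $Y=0$ and given $Y=1$ are mixtures of them, so they are also within $2m\tau$. Since $Y$ is uniform, every rule has error at least $\frac12-m\tau$.

For $m\le10^{-3}\exp(c'\log^2K)$ and $N$ large enough, the expected mean risk is therefore at least $0.49$. This proves the theorem with $c=c'/2$. ∎

## D Observed variables

### D.1 A Hilbert-space lemma

**Lemma D.1.** *Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. in a separable Hilbert space, with $v=\mathbb E\|\xi\|^2<\infty$. Then*
$$D=\sup_{\|w\|\le1,\ t\in\mathbb R}\Big|\frac1m\sum_i(\langle w,\xi_i\rangle-t)_+-\mathbb E(\langle w,\xi\rangle-t)_+\Big|$$
*satisfies $\|D\|_{L^2}\le13\sqrt{v/m}$.*

*Proof.* Let $\epsilon_i$ be independent uniform signs. We use symmetrization and contraction [27, Lemma 6.3 and Thm. 4.12] in the forms
$$\Big\|\sup_g\Big|\sum_i(g(\xi_i)-\mathbb Eg(\xi))\Big|\Big\|_{L^2}\le2\Big\|\sup_g\Big|\sum_i\epsilon_ig(\xi_i)\Big|\Big\|_{L^2},$$
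$$\Big\|\sup_{a\in\mathcal A}\Big|\sum_i\epsilon_i(a_i)_+\Big|\Big\|_{L^2}\le2\Big\|\sup_{a\in\mathcal A}\Big|\sum_i\epsilon_ia_i\Big|\Big\|_{L^2}\quad\text{for bounded }\mathcal A\subset\mathbb R^m.$$
Let $D^+$ be the supremum restricted to $t\ge0$. For such $t$,
$$(\langle w,\xi\rangle-t)_+=(\langle w,\xi\rangle-\min(t,\|\xi\|))_+.$$
The two inequalities give
$$m\|D^+\|_{L^2}\le4\sqrt{mv}+4\Big\|\sup_{t\ge0}\Big|\sum_i\epsilon_i\min(t,\|\xi_i\|)\Big|\Big\|_{L^2}.$$
Condition on the $\xi_i$, discard zeros, and order the rest by increasing norm. The weights $\min(t/\|\xi_i\|,1)$ are nonincreasing and lie in $[0,1]$. By Abel summation, the last supremum is at most $\max_l|\sum_{i\le l}\epsilon_i\|\xi_i\||$. Doob's inequality bounds its $L^2$ norm by $2\sqrt{mv}$. So $\|D^+\|_{L^2}\le12\sqrt{v/m}$.

For $t<0$, use $(x-t)_+=x-t+(-x-|t|)_+$. This gives $D\le D^++\|\frac1m\sum_i\xi_i-\mathbb E\xi\|$, and the claim follows. ∎

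### D.2 Proof of Theorem 4.4

**(a) Known order.** Let $\mathbb Q_j$ be the law of $\theta_j^e$, and put $\bar\theta_j=\mathbb E\theta_j^e$. By independence, $\bar P$ has mechanisms $\bar\theta_1,\dots,\bar\theta_K$. All the distributions involved are equivalent, so the training distributions determine the recombined ones.

Fix $f$ and a tuple of mechanisms $\theta$, and let $R(\theta)$ be the risk. Define
$$L_j=\mathbb E_\theta[\ell_f\mid Z_{\le j}],\qquad w_j=L_j-\int L_j\,\bar\theta_j\,d\mu_j,\qquad\xi_j=\theta_j/\bar\theta_j-1.$$
Let $\lambda_j$ be the law of $Z_{\le j}$ under $(\theta_1,\dots,\theta_{j-1},\bar\theta_j)$. Norms and inner products with index $j$ refer to $L^2(\lambda_j)$. None of $L_j,w_j,\lambda_j$ depends on $\theta_j$. Since $\xi_j$ has conditional mean zero given $Z_{<j}$ under $\lambda_j$,
$$R(\theta)=\int L_j\,d\lambda_j+\langle w_j,\xi_j\rangle_j.\tag{D.1}$$

As $\bar\theta_j\le\Gamma\theta_j$, a variance under $\bar\theta_j$ is at most $\Gamma$ times the variance under $\theta_j$. The $L_j$ form a martingale under $\theta$, so
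$$\sum_j\|w_j\|_j^2\le\Gamma\sum_j\mathbb E_\theta\operatorname{Var}_\theta(L_j\mid Z_{<j})=\Gamma\operatorname{Var}_\theta(\ell_f)\le\Gamma/4.\tag{D.2}$$

Let $D_j(\theta_{<j})$ be the quantity in Lemma D.1 for the $m$ training values of $\xi_j$, viewed in $L^2(\lambda_j)$. For $s\in[0,1]$, put $\mathbb Q^s=\bigotimes_j((1-s)\mathbb Q_j+s\widehat{\mathbb Q}_j)$. The product rule, (D.1) and (D.2) give
$$\Big|\frac d{ds}\int(R-t)_+\,d\mathbb Q^s\Big|\le\int\sum_jD_j\|w_j\|_j\,d\mathbb Q^s\le\frac{\sqrt\Gamma}2\Big(\sum_j\int D_j^2\,d\mathbb Q^s\Big)^{1/2}.\tag{D.3}$$
The right side depends on neither $f$ nor $t$.

The function $D_j$ depends on the sample only through $\widehat{\mathbb Q}_j$. This is independent of the first $j-1$ factors of $\mathbb Q^s$, whose product has mean $\mathbb Q_1\otimes\dots\otimes\mathbb Q_{j-1}$. Lemma D.1 therefore gives
$$\mathbb E\int D_j^2\,d\mathbb Q^s\le\frac{169}m\,\mathbb E_{\theta\sim\mathbb Q}\|\xi_j\|_j^2.$$
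On $(0,\Gamma]$ we have $(x-1)^2\le2\Gamma(x\log x-x+1)$. The chain rule for relative entropy then yields $\sum_j\mathbb E\|\xi_j\|_j^2\le2\Gamma I$. Integrating (D.3) over $s$ and applying Jensen's inequality bounds the expected error by
$$\frac{13}2\sqrt{2\Gamma^2I/m}\le10\,\Gamma\sqrt{I/m}.$$

**(b) Unknown order.** For two laws on domains, let $\Delta$ be the supremum over $f$ of the distance $d$ between their risk distributions. From the first $m$ domains, build one recombined candidate for each of the $K!$ orders. For each pair of candidates, choose a statistic $(\mathcal R^e(f)-t)_+$ whose two means differ by at least half their distance $\Delta$. Average these statistics over the other $m$ domains. Select the candidate whose largest discrepancy from the averages is smallest.

Let $\eta$ be the largest error of an average. Hoeffding's maximal inequality gives $\mathbb E\eta\le\sqrt{\log(2K!^2)/(2m)}$. Let $\Delta^*$ be the error of the candidate for a true causal order. Its discrepancy is at most $\Delta^*+\eta$, and hence so is that of the selected candidate. The two are within $4(\Delta^*+\eta)$ of each other. The selected candidate thus has error at most $5\Delta^*+4\eta$, and (a) completes the bound.

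**(c) Lower bound.** Put $n=K-1$. Choose $a\ge1$ with $\exp(-a^2/18)\le\kappa$, and take $K$ large enough that $\beta=a/\sqrt n\le1/2$. The instance is indexed by a uniform $\sigma\in\{\pm1\}^n$. A domain consists of independent signs $t_j$ with means $\beta\sigma_j$. Within it, $Y$ is a uniform sign and $X_j=YB_j$, where the $B_j$ are independent signs with means $t_j/3$.

Under $\bar P$, the $B_j$ are independent with means $\beta\sigma_j/3$. By Hoeffding's inequality, $\operatorname{sign}\langle\sigma,X\rangle$ has mean risk at most $\exp(-a^2/18)$.

Let $m\le n/(10^4a^4)$, so that $m\beta^2\le1$. Given the training domains, the $\sigma_j$ are independent with means $\hat\sigma_j=\tanh(\operatorname{artanh}(\beta)\sum_it_j^i)$. These satisfy
$$\mathbb E\hat\sigma_j^2\le4\beta^2(m+m^2\beta^2)\le8m\beta^2.$$
The posterior predictive law of $B$ is a product with means $\beta\hat\sigma_j/3$. Its expected relative entropy from the uniform law is at most $\sum_j\beta^2\mathbb E\hat\sigma_j^2/9\le a^4m/n\le10^{-4}$. When $B$ is uniform, every classifier has error $1/2$. By Pinsker's inequality, the expected mean risk is at least $0.49$. ∎

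## E Exponential lower bounds

### E.1 Nearly disjoint domains

For $t\in\{\pm1\}^n$, let $P_t$ be the law of independent signs with means $t_j/3$. Draw $t^1,\dots,t^M$ uniformly and independently, with $M\le\exp(n/200)$. Put
$$E_i=\{x:\langle x,t^i\rangle>n/6\},\qquad A_i=E_i\setminus\bigcup_{l\ne i}E_l.$$
By Hoeffding's inequality, three quantities are at most $\exp(-n/72)$: the probability $P_{t^i}(E_i^c)$, the uniform measure of $E_i$, and $\mathbb EP_{t^i}(E_l)$ for $l\ne i$. The disjoint sets $A_i$ therefore have total uniform measure $o(1)$, and
$$\mathbb E\sum_i(1-P_{t^i}(A_i))\le M^2\exp(-n/72)=o(1).\tag{E.1}$$

*Proof of Proposition 4.1.* Take $n=K$ and domains $P_t$ with $t$ uniform, so that $\bar P$ is uniform. With a constant label, every function $h:\{\pm1\}^n\to[0,1]$ is the loss of a randomized classifier. Let $\mathcal F$ consist of the loss $h\equiv1/2$ and all losses with mean risk at least $0.9$. The latter have $q_{0.65}\ge(0.9-0.35)/0.65>0.6$, so they violate (2.1).

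Apply (E.1) with $M=m$. With probability $1-o(1)$, the matrix $H_{il}=P_{t^i}(A_l)$ is within $0.02$ of the identity in the $\ell^\infty$ operator norm. Then $c=\frac34H^{-1}\mathbf 1$ has entries in $[0,1]$. The loss $h=1-\sum_lc_l1_{A_l}$ belongs to $\mathcal F$ and has risk exactly $1/4$ in every training domain. So $h\equiv1/2$ is not a minimizer. ∎

**Remark E.1.** In this example, use a Gaussian kernel with fixed bandwidth $0.01$, and let $m=K\to\infty$. The covering number in [1, Thm. D.1] stays bounded. Its bias term is at most $1/2$, since smoothing with a symmetric kernel retains at least half of a distribution function's value. The space is finite, so the within-domain error vanishes as the samples per domain grow.

That theorem would then bound the true $0.4$-quantile by the estimated $0.95$-quantile, uniformly over $\mathcal F$ and with probability tending to one. For the loss $h$ above, these quantiles are at least $0.75$ and less than $0.27$, respectively. The step that fails is the union bound, which is taken over a cover of distribution functions and does not control the number of predictors.

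*Proof of Theorem 4.5(a).* Put $n=\lfloor(K-1)/2\rfloor$ and $M=\lfloor\exp(n/200)\rfloor$. Fix $t^1,\dots,t^M$ for which the sum in (E.1) is $o(1)$. The instance is indexed by a uniform $\sigma\in\{\pm1\}^M$, and a domain is a uniform index $i\le M$. In domain $i$, draw a uniform sign $Y$ and then, independently, $X\sim P_{t^i}$ and $X'\sim P_{\sigma_iY\mathbf 1}$.

The classifier that outputs $\sigma_i\operatorname{sign}\sum_jX_j'$ when $X\in A_i$ has mean risk $o(1)$. Changing $\sigma_i$ flips the label in domain $i$ and affects no other domain. Every learner therefore has expected risk $1/2$ on each unseen domain, and expected mean risk at least $\frac12(1-m/M)$. ∎

### E.2 Proof of Theorem 4.5(b)

**The model.** Put $n=K-1$. A domain is a uniform $t\in\{\pm1\}^n$. Let $Z_j=(X_j,U_j)$ consist of two independent signs with mean $t_j/6$. The shift ratio is $(7/5)^2<2$. Write $N(x,u)=|\{j:x_j=u_j\}|$. The label $Y\in\{\pm1\}$ has the invariant mechanism
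$$\mathbb E[Y\mid x,u]=\sigma(x)\,F(N(x,u)).$$
Here $\sigma:\{\pm1\}^n\to\{\pm1\}$ is uniformly random under the prior, and $F:\{0,\dots,n\}\to[-1,1]$ is chosen below. Only $(X,Y)$ is observed.

If $N(x,t)=a$, then in domain $t$ the law $\nu_a$ of $N(x,U)$ has generating function
$$\Big(\frac{7+5z}{12}\Big)^n\omega^a,\qquad\omega=\frac{5+7z}{7+5z},$$
and mean $n/2+(a-n/2)/6$. Moreover, $\mathbb E[Y\mid X=x]=\sigma(x)\nu_a(F)$ in that domain.

**Choosing $F$.** Let $F_0(l)=1\{l>n/2+n/144\}$ and $\mathcal I=\{a:|a-n/2|\le\delta n\}$, where $\delta\le1/48$. Hoeffding's inequality gives $\nu_a(F_0)\le\exp(-c_0n)$ for $a\in\mathcal I$, with $c_0=2/288^2$. We now make these values exactly zero by a small correction.

The map $z\mapsto\omega$ is a homeomorphism of the unit circle fixing $1$. Choose $\eta\in(0,1)$ such that $|7+5z|/12\ge\exp(-c_0/3)$ on the arc $|\arg\omega|\le\eta$. For a polynomial of degree at most $L$, Lagrange interpolation at $L+1$ equally spaced points of this arc bounds its maximum on the circle by its maximum on the arc times
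$$\sum_{i=0}^L\frac{2^L}{(\eta/L)^L\,i!\,(L-i)!}\le(11/\eta)^L.$$
Choose $\delta$ so that $(11/\eta)^{2\delta}\le\exp(c_0/3)$.

On the unit circle, a generating function is bounded by the $\ell^1$ norm of its coefficients, and each coefficient is bounded by its maximum modulus. After removing a power of $\omega$, the polynomial $\sum_{a\in\mathcal I}b_a\omega^a$ has degree at most $2\delta n$. Hence, for all real $b_a$,
$$\Big\|\sum_{a\in\mathcal I}b_a\nu_a\Big\|_1\ge\exp(-2c_0n/3)\max_a|b_a|.$$
So the functional $\nu\mapsto\nu(F_0)$ has norm at most $(n+1)\exp(-c_0n/3)=o(1)$ on the span of these $\nu_a$ in $\ell^1$. By the Hahn–Banach theorem, there is $F_1$ with $\|F_1\|_\infty=o(1)$ and $\nu_a(F_1)=\nu_a(F_0)$ for all $a\in\mathcal I$. Set
$$F=\frac{F_0-F_1}{1+\|F_1\|_\infty}.$$

**Hardness.** Under $\bar P$, the count $N(X,U)$ is binomial with success probability $\frac12+\frac1{72}$. Thus $\mathbb EF(N(X,U))\to1$, and the classifier $\sigma$ has mean risk $o(1)$.

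If $N(x,t^i)\in\mathcal I$ for every training domain, then the training distributions do not depend on $\sigma(x)$. The learner's expected error at $x$ is then $1/2$. A test input is uniform and independent of the training domains, so this condition fails with probability at most $2m\exp(-2\delta^2n)$. The expected mean risk is therefore at least $\frac12-m\exp(-2\delta^2n)$, which exceeds $0.49$ for $m\le\exp(\delta^2n)$ and large $n$. ∎
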